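# On-Line Geometric Gradient Descent under Hölder Bounds on the Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard mistake bounds for gradient descent on a Riemannian manifold restrict its curvature, which involves two derivatives of the metric. We ask what remains when only $s$ derivatives are controlled, $0<s\le2$. We take the worst case over all dimensions and all smooth metrics on $\mathbb R^n$ that are uniformly equivalent to the Euclidean metric and bounded in $C^s$. Losses are geodesically convex and Lipschitz, and the comparator lies at bounded distance.

With a tuned constant learning rate and a restart rule, the implicit and natural gradient updates have relative loss of exact order $k^{2/(2+s)}$ over $k$ trials. The explicit geodesic update has the same order for $s\ge1$. For $s<1$, every learning rate in $(0,1]$ makes it suffer linear loss on some metric. For $1\le s\le2$, no deterministic algorithm that sees only values and gradients improves on $k^{2/(2+s)}$, even if it knows the metric. The metric in this last bound depends on $k$ and has dimension polynomial in $k$.

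**Keywords:** on-line algorithms, differential geometry, preferential structures, lower bounds

## 1. Introduction

Our subject is the geometric form of the Widrow-Hoff algorithm,

$$w_{t+1}=\operatorname{Exp}_{w_t}\big(-\eta\operatorname{grad}\mathcal L_t(w_t)\big). \tag{1}$$

The gradient and the exponential map belong to a Riemannian metric $g$ on the space of weights, $\eta$ is the learning rate, and the losses $\mathcal L_t$ are convex along geodesics. Mahony and Williamson (2001) call $g$ a *preferential structure* and use it to encode a prior density $\phi=\sqrt{\det g}$. The simplest choice is $g=\phi^{2/n}\bar g$, where $\bar g$ is Euclidean.

Krakowski, Mahony, Williamson and Warmuth (n.d.) bounded the relative loss of the *explicit* update (1) under non-negative curvature. They treated its *implicit* counterpart under non-positive curvature, where their proof controls the losses $\mathcal L_t(w_{t+1})$. For Lipschitz losses both arguments give $O(\sqrt k)$ over $k$ trials.

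Later work relaxed the sign condition. If the curvature is at least $-K$, the projected explicit update on a domain of bounded diameter attains $O(\sqrt{\zeta k})$, where $\zeta\asymp1+\sqrt K$ (Zhang and Sra, 2016; Wang et al., 2023). Implicit methods avoid $\zeta$ on Hadamard manifolds (Roux et al., 2025). First-order methods cannot avoid it in hyperbolic space, even for a single objective (Criscitiello, 2026; Wu et al., 2026; see also Criscitiello and Boumal, 2023). A separate line of work studies losses that are convex in hidden coordinates rather than along geodesics (Ghai et al., 2022; Barakat et al., 2026).

A curvature bound is a strong demand on a prior. Densities with a common Lipschitz constant can produce arbitrarily large curvature of both signs, and the results above give no uniform bound for them. We replace the curvature hypothesis by a bound on the $C^s$ norm of $g$ and obtain the following worst-case orders of the relative loss.

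| Algorithm | $0<s<1$ | $1\le s\le2$ |
|---|---|---|
| explicit update | $k$ | $k^{2/(2+s)}$ |
| implicit or natural gradient update | $k^{2/(2+s)}$ | $k^{2/(2+s)}$ |
| best deterministic first-order algorithm | between $k^{2/3}$ and $k^{2/(2+s)}$ | $k^{2/(2+s)}$ |

The upper bounds use a restart rule and do not depend on the dimension. In the first two rows the learning rate is the best constant in $(0,1]$ chosen from $k$ and $s$, and the lower bounds hold in the plane. In the last row the algorithm may depend on the metric in any way, and the dimension grows with $k$.

Thus, on the Hölder scale, a dimension-free $\sqrt k$ bound for deterministic first-order learning needs both derivatives. For Lipschitz metrics the optimal order is $k^{2/3}$. Unlike the hyperbolic examples, our hard metrics are conformal to the Euclidean metric with a factor that tends uniformly to one.

Section 2 introduces the class of metrics and a substitute for Toponogov's theorem. Section 3 fixes the algorithms and Section 4 bounds their relative loss. Section 5 constructs convex losses for conformal metrics and derives the planar lower bounds. Section 6 proves the lower bound for all deterministic first-order algorithms.

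## 2. Hölder Preferential Structures

We write $|\cdot|$, $\langle\cdot,\cdot\rangle$, $\nabla$ and $D$ for the Euclidean norm, inner product, gradient and derivative. Multilinear maps carry the operator norm. The symbols $\operatorname{grad}$, $\operatorname{Hess}$ and $\operatorname{dist}$ refer to $g$, and $\mathcal D=\frac12\operatorname{dist}^2$. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend at most on $s$.

**Definition 1** *For $0<s\le2$, the class $\mathcal G_s$ consists of the smooth metrics on $\mathbb R^n$, for any $n$, such that $\frac12\bar g\le g\le2\bar g$ and*

*i) if $s\le1$, then $|g_w-g_{w'}|\le|w-w'|^s$;*

*ii) if $s>1$, then $|Dg|\le1$ and $|Dg_w-Dg_{w'}|\le|w-w'|^{s-1}$.*

These metrics are complete. Smoothness ensures that the exponential map is defined, but no bound on higher derivatives is assumed. Put $\sigma=\min(s,1)$ and $\beta=\sigma/(2-\sigma)$, so that $s/2\le\beta\le\sigma$.

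For a constant vector $H$, the geodesic equation reads

$$\tfrac{d}{dt}\,g_\gamma(\dot\gamma,H)=\tfrac12\,Dg_\gamma(H)(\dot\gamma,\dot\gamma). \tag{2}$$

Hence the Christoffel symbols are bounded in operator norm when $s\ge1$. They are also $(s-1)$-Hölder, with constant $C$, when $s>1$.

The exponent in the next lemma is due to Lytchak and Yaman (2006). We give a proof because we need constants independent of the dimension.

**Lemma 2** *Let $g\in\mathcal G_s$ and let $\alpha:[0,1]\to\mathbb R^n$ be a minimising geodesic of length $\tau$. Then*
$$|\alpha(1)-\alpha(0)-\dot\alpha(0)|\le C\tau^{1+\beta}.$$
*If $s\ge1$, this holds for every geodesic.*

**Proof** For $s\ge1$ we have $|\ddot\alpha|\le C\tau^2$, which suffices. Let $s<1$. We may assume $0<\tau\le1$.

Let $\gamma$ be $\alpha$ parametrised by arc length, and put
$$v_\tau=\frac{\gamma(\tau)-\gamma(0)}\tau,\qquad e=\dot\gamma-v_\tau,\qquad \omega^2=\frac1\tau\int_0^\tau|e|^2 .$$
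The chord $b(t)=\gamma(0)+tv_\tau$ satisfies $|\gamma-b|\le\tau\omega$. Since $\gamma$ minimises energy and $\int e=0$,
$$\int_0^\tau g_\gamma(e,e)\le\int_0^\tau(g_b-g_\gamma)(v_\tau,v_\tau)-2\int_0^\tau(g_\gamma-g_{\gamma(0)})(v_\tau,e).$$
Therefore $\omega^2\le C(\tau\omega)^s+C\tau^s\omega$, which gives $\omega\le C\tau^\beta$. It follows that $|v_\tau-v_{\tau/2}|\le2\omega\le C\tau^\beta$. Summing over the scales $\tau,\tau/2,\dots$ yields $|v_\tau-\dot\gamma(0)|\le C\tau^\beta$. ■

The following estimate replaces the hinge theorem. Its proof uses the familiar method of bending the initial part of a minimiser (*cf.* Cannarsa and Sinestrari, 2004).

**Lemma 3** *Let $g\in\mathcal G_s$ and let $\gamma$ be a unit speed minimising geodesic of length $\ell$ from $w$ to $u$. Suppose that $0<\eta\le1$ and $\eta\le\tau\le\min(\ell,\eta^{1-s/2})$. Then for $|H|\le2\eta$,*
$$\operatorname{dist}(w+H,u)\le\ell-g_w(\dot\gamma(0),H)+C\eta^2/\tau .$$

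**Proof** Put $\varepsilon=\eta/\tau\ge\eta^{s/2}$. On $[0,\tau]$ replace $\gamma$ by $b(t)=\gamma(t)+(1-t/\tau)H$. Since $\sqrt x\le(1+x)/2$, the length increases by at most
$$\frac12\int_0^\tau\big(g_b(\dot b,\dot b)-1\big)=\int_0^\tau\Big(\tfrac12(g_b-g_\gamma)(\dot\gamma,\dot\gamma)-\tfrac1\tau g_\gamma(\dot\gamma,H)\Big)+O(\eta^{1+\sigma}+\eta^2/\tau).$$
The remainder is $O(\eta\varepsilon)$. Note also that $\tau\eta^s\le\eta\varepsilon$.

If $s\le1$, the first term in the integral contributes $O(\tau\eta^s)$. By Lemma 2, the second contributes $-g_w(\dot\gamma(0),H)+O(\eta\tau^\beta)$, and $\tau^\beta\le\eta^{s/2}\le\varepsilon$.

If $s>1$, then $g_b-g_\gamma=(1-t/\tau)Dg_\gamma(H)+O(\eta^s)$. By (2), the integrand equals
$$\tfrac d{dt}\big[(1-t/\tau)\,g_\gamma(\dot\gamma,H)\big]+O(\eta^s),$$
and integration gives the claim. ■

## 3. The On-Line Algorithms

A loss $\mathcal L:\mathbb R^n\to\mathbb R$ is *admissible* if it is continuously differentiable, convex along every geodesic, and satisfies $\|\operatorname{grad}\mathcal L\|_g\le1$. A *comparator* is a point $u$ with $\operatorname{dist}(w_0,u)\le2$. The *relative loss* is
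$$\sum_{t=0}^{k-1}\big(\mathcal L_t(w_t)-\mathcal L_t(u)\big).$$

We consider three ways of producing a new weight $w^+$ from $w$ and $\mathcal L$:

- the *explicit* update $w^+=\operatorname{Exp}_w(-\eta\operatorname{grad}\mathcal L(w))$;
- the *implicit* update, in which $w^+$ is any minimiser of $\mathcal D(\cdot,w)+\eta\mathcal L$;
- the *natural gradient* update $w^+=w-\eta\operatorname{grad}\mathcal L(w)$ of Amari (1998).

For the implicit update, let $\alpha:[0,1]\to\mathbb R^n$ be a minimising geodesic from $w^+$ to $w$. The first variation of its energy gives

$$\dot\alpha(0)=\eta\operatorname{grad}\mathcal L(w^+), \tag{3}$$

so $\operatorname{dist}(w,w^+)\le\eta$. All three updates therefore satisfy $|w^+-w|\le2\eta$ and $\operatorname{dist}(w,w^+)\le2\eta$.

Metric balls need not be convex, so we use a *restart* in place of a projection. We set $w_{t+1}=w_t^+$ if $\operatorname{dist}(w_t^+,w_0)\le4$, and $w_{t+1}=w_0$ otherwise. By the triangle inequality, a restart never increases the distance to a comparator. No restart occurs in the examples of Section 5, so those lower bounds apply equally to the unmodified updates.

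## 4. Mistake Bound for the Three Updates

**Theorem 4** *Let $g\in\mathcal G_s$ and $0<\eta\le1$. Consider the implicit or natural gradient update with restarts or, if $s\ge1$, the explicit update with restarts. For all admissible losses and every comparator $u$,*
$$\sum_{t=0}^{k-1}\mathcal L_t(w_t)\le\sum_{t=0}^{k-1}\mathcal L_t(u)+\frac1\eta\big(\mathcal D(u,w_0)-\mathcal D(u,w_k)\big)+Ck\eta^{s/2}.$$
*In particular, $\eta=k^{-2/(2+s)}$ gives relative loss $O(k^{2/(2+s)})$.*

**Proof** Fix a trial and write $w=w_t$, $\mathcal L=\mathcal L_t$, $H=w^+-w$ and $\ell=\operatorname{dist}(w,u)\le6$. It is enough to prove

$$\mathcal D(u,w^+)-\mathcal D(u,w)\le\eta\big(\mathcal L(u)-\mathcal L(w)\big)+C\eta^{1+s/2} \tag{4}$$

and sum over the trials.

Let $c_0\le1$ be a small constant, chosen below. If $\ell<\eta$ or $\eta^{s/2}>c_0$, then (4) follows directly from the bounds on the step and the gradient. Otherwise put
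$$\tau=\min(\ell,c_0\eta^{1-s/2}),\qquad\varepsilon=\eta/\tau .$$
Then $\eta^{s/2}/c_0\le\varepsilon\le1$ and $\ell\varepsilon\le6\eta^{s/2}/c_0$. Let $\gamma$ be a unit speed minimising geodesic from $w$ to $u$. We claim that

$$-g_w(\dot\gamma(0),H)\le\eta\,\frac{\mathcal L(u)-\mathcal L(w)}\ell+C\eta\varepsilon. \tag{5}$$

For the natural gradient update this is convexity along $\gamma$. For $s\ge1$ the explicit update differs from it by $O(\eta^2)$, by Lemma 2.

For the implicit update, let $\alpha:[0,\tau]\to\mathbb R^n$ be a minimising geodesic from $w^+$ to $\gamma(\tau)$. Its speed is at most 2. We first show that $|\dot\alpha(0)-\dot\gamma(0)|\le C\varepsilon$.

If $s\le1$, Lemma 2 bounds this difference by $C(\eta/\tau+\tau^\beta)\le C\varepsilon$. If $s>1$, put $\Delta=\alpha-\gamma$ and write $\max|\dot\Delta|=\nu\varepsilon$. We have $\Delta(0)=H$ and $\Delta(\tau)=0$, so $|\Delta|\le\nu\eta$. The geodesic equation gives $|\ddot\Delta|\le C(|\Delta|^{s-1}+|\dot\Delta|)$. Since $\max|\dot\Delta|\le|H|/\tau+\tau\max|\ddot\Delta|$ and $\tau\eta^{s-1}\le c_0^2\varepsilon$,
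$$\nu\le2+Cc_0^2\,\nu^{s-1}+Cc_0\,\nu,$$
with $C$ independent of $c_0$. As $\nu^{s-1}\le1+\nu$, a small $c_0$ gives $\nu\le C$.

Convexity along $\alpha$ and along $\gamma$ now yields
$$\mathcal L(w^+)+\tau\,d\mathcal L_{w^+}(\dot\alpha(0))\le\mathcal L(\gamma(\tau))\le\mathcal L(w)+\tau\,\frac{\mathcal L(u)-\mathcal L(w)}\ell .$$
Because $\mathcal L(w)-\mathcal L(w^+)\le\eta=\tau\varepsilon$, we obtain
$$d\mathcal L_{w^+}(\dot\gamma(0))\le\frac{\mathcal L(u)-\mathcal L(w)}\ell+C\varepsilon .$$
By (3) and Lemma 2, $-H=\eta\operatorname{grad}\mathcal L(w^+)+O(\eta^{1+\beta})$. Also $g_w-g_{w^+}=O(\eta^\sigma)$. This proves (5).

Finally, put $\ell^+=\operatorname{dist}(w^+,u)$. The left side of (4) is at most $\ell(\ell^+-\ell)+2\eta^2$. Lemma 3, inequality (5) and the bound on $\ell\varepsilon$ give (4). ■

## 5. Lower Bounds for the Three Updates

All our examples are conformal metrics $g=e^{2\psi}\bar g$, so they are determined by a prior density alone. Their geodesics satisfy $\ddot\gamma=A_\gamma(\dot\gamma)$, where
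$$A_w(V)=|V|^2\nabla\psi(w)-2\langle\nabla\psi(w),V\rangle V,\qquad|A_w(V)|=|\nabla\psi(w)|\,|V|^2 .$$
A smooth function $f$ is geodesically convex exactly when

$$\operatorname{Hess}f(V,V)=D^2f(V,V)+\langle\nabla f,A(V)\rangle\ge0\quad\text{for all }V. \tag{6}$$

There is an absolute $c>0$ such that $g\in\mathcal G_s$ whenever, for some $0<h\le1$,

$$|\psi|\le ch^s,\qquad|\nabla\psi|\le ch^{s-1},\qquad|D^2\psi|\le ch^{s-2}. \tag{7}$$

To see this, treat $|w-w'|\le h$ and $|w-w'|>h$ separately. For $s\ge1$ the first condition can be relaxed to $|\psi|\le c$.

### 5.1 Convex losses behind a lens

A bump in $\psi$ deflects geodesics as a lens deflects light. The next lemma shows that a globally convex loss can exploit nearly all of this deflection. Its value beyond the lens can lie below the value predicted by its Euclidean tangent plane.

**Lemma 5** *There are absolute constants $c,C$ with the following property. Let $v=u-a$ and let $e$ be a unit vector, with $|v|\le3$ and $\langle e,v\rangle\ge\frac12$. Write points as $w=a+\xi v+z$ with $z\perp e$. Suppose that $\psi$ is smooth, is supported in $S=\{|\xi|\le\tau,\ |z|\le W\}$, and that*
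$$|\nabla\psi|\le\kappa,\quad|D^2\psi|\le\kappa/h,\quad\tau\le\tfrac12,\quad h\le W,\quad\theta:=\kappa W+\kappa\tau^2/h\le c .$$
*Given a unit vector $p$, put $m(\xi)=\langle p,A_{a+\xi v}(v)\rangle$. Then there is a smooth geodesically convex $f$ with $|\nabla f|\le C$, $f(a)=0$, $\nabla f(a)=p$ and*
$$f(u)\le\langle p,v\rangle-\int_0^1(1-\xi)\,m(\xi)\,d\xi+C\theta\kappa\tau .$$

**Proof** Note that $\kappa\tau\le\theta$, that $|m|\le9\kappa$, and that $m=0$ outside $[-\tau,\tau]$.

Choose smooth functions $q$ and $Q$ that vanish with their first derivatives at 0. Let $q''=-m$. Let $0\le Q''\le1$, with $Q''=1$ on $[-\tau,\tau]$ and $Q''=0$ outside $[-2\tau,2\tau]$. Let $\tilde Q$ be $Q$ minus its tangent line at 1. Then
$$Q(1)\le2\tau,\qquad\tilde Q\ge0,\qquad\tilde Q(1)=0,\qquad\tilde Q(0)\le2\tau^2 .$$
Put $N_b(z)=\sqrt{b^2+|z|^2}-b$. For a large constant $B$, set $r=4B\kappa\tau^2$ and
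$$f_1=\langle p,w-a\rangle+q(\xi)+B^2\theta\kappa\,Q(\xi)+N_W(z),$$
$$F=B\kappa\,\tilde Q(\xi)+N_W(z)+N_r(z).$$
We choose $c$ after $B$, and in particular so that $B^2\theta\le1$. The gradients of $f_1$ and $F$ are then bounded independently of $B$. Write tangent vectors as $V=\alpha v+Z$ with $Z\perp e$. On $S$,
$$D^2N_W(Z,Z)\ge|Z|^2/(3W)\ge\kappa|Z|^2/(3\theta).$$

*The functions $F$ and $F+f_1$ are convex everywhere.* On $S$ we have $D^2F(V,V)\ge B\kappa(\alpha^2+|Z|^2)$ and $D^2f_1(V,V)\ge-9\kappa\alpha^2$. The last term of (6) is $O(\kappa(\alpha^2+|Z|^2))$, so a large $B$ suffices. Outside $S$ we have $A=0$, and both functions have non-negative Euclidean Hessian.

*The function $f_1$ has non-negative Hessian where $|z|\le3r$.* This is clear if $|\xi|>\tau$. Otherwise the point lies in $S$, since $r/W\le r/h\le4B\theta$. At such a point $|\nabla f_1-p|\le CB\theta$ and
$$\big|\langle p,A_w(V)\rangle-m(\xi)\alpha^2\big|\le C\kappa\big(B\theta\alpha^2+|\alpha||Z|+|Z|^2\big).$$
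The term $m\alpha^2$ cancels against $q''\alpha^2$ in (6). Hence
$$\operatorname{Hess}f_1(V,V)\ge\kappa\Big(B^2\theta\alpha^2+\frac{|Z|^2}{3\theta}-C\big(B\theta\alpha^2+|\alpha||Z|+|Z|^2\big)\Big),$$
with $C$ independent of $B$. Since $C|\alpha||Z|\le|Z|^2/(6\theta)+2C^2\theta\alpha^2$, this is non-negative for large $B$ and small $\theta$.

Now take a smooth convex $\rho$ with $\rho=0$ on $(-\infty,r]$ and $\rho'=1$ on $[2r,\infty)$, and put $f=f_1+\rho\circ F$. Then
$$\operatorname{Hess}f\ge\operatorname{Hess}f_1+\rho'(F)\operatorname{Hess}F .$$
Where $F\ge2r$, the right side is $\operatorname{Hess}(f_1+F)\ge0$. Where $F<2r$, we have $|z|<3r$ and both terms are non-negative. Thus $f$ is convex.

Finally, $F(a)\le r/2$ and $F(u)=0$, so $f=f_1$ near $a$ and near $u$. The remaining claims follow from $q(1)=-\int_0^1(1-\xi)m(\xi)\,d\xi$. ■

Fix an absolute $\lambda\in(0,1)$ such that, for $g\in\mathcal G_s$, the loss $\lambda f$ is admissible whenever $f$ is smooth, geodesically convex and satisfies $|\nabla f|\le\max(C,2)$. Here $C$ is the constant of Lemma 5.

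### 5.2 Sharpness of the mistake bound

**Theorem 6** *Let $0<s\le2$, $0<\eta\le1$ and $k\ge2$. For each of the three updates there are a metric $g\in\mathcal G_s$ on the plane, a starting point, admissible losses and a comparator for which the relative loss is at least*
$$c\,\min\{k,\ \eta^{-1}+k\eta^{s/2}\}\ \ge\ c\,k^{2/(2+s)} .$$

**Proof** Denote points by $(x,y)$. For linear losses in the Euclidean plane the three updates coincide. Start at the origin, take $u=(1,0)$, and use the loss $-x$ while $t\le1/(2\eta)$ and the zero loss afterwards. The relative loss is at least $c\min(k,1/\eta)$.

It remains to obtain $ck\eta^{s/2}$. For $s=2$, alternate the losses $x$ and $-x$ and take $u=w_0=0$.

Let $s<2$. We may assume that $\eta\le\eta_0$ for a small constant $\eta_0$, since multiplying the losses by $\eta_0/\eta$ handles the other rates. Put
$$h=\lambda\eta/2,\qquad\tau=h^{1-s/2},\qquad a_\pm=(0,\pm h),\qquad u=(1,0).$$
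Let $\chi\ge0$ be a non-zero smooth function supported in $[\frac12,1]$. Let $\varphi$ be smooth and supported in $[-3,3]$, with $\varphi(y)=|y|$ for $\frac12\le|y|\le2$. For a sign $\varsigma$ and a small constant $\delta$, define
$$\psi(x,y)=\varsigma\,\delta h^s\,\chi(x/\tau)\,\varphi(y/h).$$
By (7), $g\in\mathcal G_s$.

Apply Lemma 5 at $a_\pm$ with $e=(1,0)$, $p=(0,\pm\varsigma)$, $W=4h$ and $\kappa=C\delta h^{s-1}$. Then $\theta=O(\delta)$, and on $[0,\tau]$
$$m(\xi)=\delta h^{s-1}\big(\chi(\xi/\tau)+O(h)\big).$$
We obtain convex functions $f_\pm$ with $f_\pm(a_\pm)=0$ and
$$f_\pm(u)\le h-c\delta h^{s/2}+C\delta^2h^{s/2}\le-c'h^{s/2},$$
provided that $\delta$, and then $\eta_0$, are small. The metric is Euclidean within distance $\tau/2>\eta$ of $a_\pm$.

For the explicit and natural gradient updates take $\varsigma=1$. The loss $\lambda f_\pm$ sends $a_\pm$ to $a_\mp$.

For the implicit update take $\varsigma=-1$ and present $\lambda f_\pm$ at $a_\mp$. Every minimiser lies in the disc of radius $\eta$ about $a_\mp$. On that disc the objective is strictly convex and has the critical point $a_\pm$. The update therefore moves to $a_\pm$, and the loss incurred is $\lambda f_\pm(a_\mp)\ge0$ by convexity.

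In both cases the weights alternate between $a_+$ and $a_-$, and every trial contributes at least $c\eta^{s/2}$. ■

### 5.3 The explicit update below Lipschitz regularity

For $s<1$, Lemma 2 controls only minimising geodesics. The geodesic followed by the explicit update need not be minimising, and it can make a U-turn.

**Theorem 7** *Let $0<s<1$ and $0<\eta\le1$. There are a metric $g\in\mathcal G_s$ on the plane, arbitrarily close to $\bar g$ in $C^s$, a single admissible loss $\mathcal L$, a starting point and a comparator $u$ such that the explicit update has period two and $\mathcal L(w_t)-\mathcal L(u)>\frac15$ for all $t$.*

**Proof** Take a thin sector with apex $u=0$. Cut off its tip just inside the unit circle and round the two corners, obtaining a smooth unbounded convex set. Let $\Gamma$ be the part of its boundary in the unit disc. We can make $\Gamma$ as short as we wish. Shrinking the set towards the origin then lets us give $\Gamma$ length exactly $\eta/\sqrt8$.

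Both ends of $\Gamma$ are radial segments. Its inward normal $N$ satisfies $\langle w,N\rangle\ge0$, because the convex set contains $tw$ for all $w\in\Gamma$ and $t\ge1$.

In a thin tubular neighbourhood of $\Gamma$ avoiding the origin, use the arc length $l$ and the signed distance $\nu$ as coordinates, with $N=\nabla\nu$. Let $b(l)\ge0$ be the curvature of $\Gamma$, which vanishes near its ends. Let $0\le\chi(\nu)\le1$ be a smooth cut-off for this neighbourhood, equal to 1 near 0. With $f_0=\sqrt{1+|w|^2}$, define
$$\psi=b\,\chi\,h\tanh(\nu/h),\qquad f=f_0+B\,b\,\chi\,h^2\log\cosh(\nu/h).$$
Here $B$ is large and $h\to0$. In this proof $O(\cdot)$ may depend on everything except $h$.

Put $E=b\,\chi\operatorname{sech}^2(\nu/h)\ge0$. Then $\psi=O(h)$ and
$$\nabla\psi=EN+O(h),\qquad\nabla f=\nabla f_0+O(h),\qquad D^2f=D^2f_0+BE\,N\otimes N+O(h).$$
The $C^s$ norm of $\psi$ is thus $O(h^{1-s})$, which tends to zero.

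We check (6) in the neighbourhood, as it is clear elsewhere. There $D^2f_0\ge\mu\bar g$ for some $\mu>0$. Moreover $\langle\nabla f_0,N\rangle\ge-|\nu|$ and $E|\nu|=O(h)$. Write $V=V_TT+V_NN$, where $T$ is a unit vector orthogonal to $N$. Then
$$A(V)=E\big((V_T^2-V_N^2)N-2V_TV_NT\big)+O(h)|V|^2,$$
and hence
$$\begin{aligned}\operatorname{Hess}f(V,V)&\ge(\mu-O(h))|V|^2+E\big((B-1)V_N^2-2|V_TV_N|\big)\\&\ge\Big(\mu-\frac{\max b}{B-1}-O(h)\Big)|V|^2 .\end{aligned}$$
Choose $B$ large and then $h$ small. The loss $\mathcal L=f/2$ is admissible.

On $\Gamma$ we have $\psi=0$ and $\nabla\psi=bN$. Thus $\Gamma$ is a geodesic of length $\eta/\sqrt8$. At either end, $-\operatorname{grad}\mathcal L$ points along $\Gamma$ and has norm $1/\sqrt8$. The explicit update therefore exchanges the two ends. At both of them $\mathcal L-\mathcal L(0)=(\sqrt2-1)/2>\frac15$. ■

## 6. A Lower Bound for All First-Order Algorithms

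A *deterministic first-order algorithm* knows $g$ and $k$ and starts at $w_0=0$. It chooses $w_t\in\mathbb R^n$ as an arbitrary function of the values and gradients of $\mathcal L_i$ at $w_i$, for $i<t$. Its memory and computation are unrestricted.

**Theorem 8** *Let $1\le s<2$. For every sufficiently large $k$ there are $n\le k^6$ and a conformal metric $g\in\mathcal G_s$ on $\mathbb R^n$ with the following property. For every deterministic first-order algorithm there are admissible losses and a comparator $u$ such that*
$$\mathcal L_t(w_t)-\mathcal L_t(u)\ge c\,k^{-s/(2+s)}\qquad\text{for all }0\le t<k .$$
*The relative loss is therefore at least $c\,k^{2/(2+s)}$.*

For $s=2$, the corresponding $\sqrt k$ bound is the classical Euclidean one (Nemirovski and Yudin, 1983).

We use their resisting oracle, which hides the comparator in fresh orthogonal directions. Between two such moves our oracle gives many answers that would be untenable in Euclidean space. Lenses justify these answers afterwards. Fitting local perturbations to past answers is an idea from non-convex lower bounds (*cf.* Jordan et al., 2023). Here the losses must be convex and the metric must be announced in advance. We therefore build in lenses for every possible outcome of the game, each in its own direction.

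Two published results are needed.

*Retraction* (Benyamini and Sternfeld, 1983). The unit sphere of $\ell^2$ is a Lipschitz retract of the unit ball. Extending radially gives an absolute $\Lambda\ge1$ and a $\Lambda$-Lipschitz map $\Phi$ from $\ell^2$ to its unit sphere, with $\Phi(z)=z/|z|$ for $|z|\ge1$.

*Regularisation* (Lasry and Lions, 1986). If $P_0$ is bounded and Lipschitz on a Hilbert space and $\mu>0$, then

$$y\mapsto\sup_{y'}\inf_{y''}\Big(P_0(y'')+\frac{|y'-y''|^2}{2\mu}-\frac{|y-y'|^2}{\mu}\Big) \tag{8}$$

has a $(C/\mu)$-Lipschitz gradient, with $C$ absolute.

**Proof of Theorem 8** We fix a small constant $\delta$ and then take $k$ large. The constants $C$ below do not depend on $\delta$. Put
$$h=c_1k^{-2/(2+s)},\qquad\varepsilon=h^{s/2},\qquad\tau=h^{1-s/2},\qquad R=\delta^2\varepsilon,$$
$$K=\Big\lfloor\frac R{4\Lambda h}\Big\rfloor,\qquad M=\Big\lfloor\frac1{64\varepsilon^2}\Big\rfloor .$$
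Then $h=\varepsilon\tau$ and $\varepsilon\le\tau$, and $\tau\to0$ as $k\to\infty$. For large $k$ we have $KM\ge c\delta^2h^{-1-s/2}$. Choose $c_1=c_1(\delta,s)$ so that $KM\ge k$.

Points are written $w=(y,x)\in\mathbb R^{3k}\times\mathbb R^N$, where $N$ is fixed in the first step.

*Step 1: the metric.* Let $\mathcal P$ be the set of smooth functions on $\mathbb R^{3k}$ that are supported in $\{|y|\le2\}$ and satisfy
$$|P|\le\varepsilon,\qquad|\nabla P|\le3,\qquad|D^2P|\le C_0/h .$$
The absolute constant $C_0$ comes from (8) with $\mu=h/20$. Consider all tuples

$$\big(o;\ y_0,\dots,y_{k-1};\ \nabla P(y_0),\dots,\nabla P(y_{k-1})\big),\qquad|o|\le1,\quad|y_t|\le2,\quad P\in\mathcal P. \tag{9}$$

By a volume estimate, $\exp(O(k^2\log k))$ of these tuples suffice to approximate every other to within $h^2$ in each of its $2k+1$ entries. Index them by $i$, and let $o_i$ and $P_i$ be the point and the function of the $i$th tuple.

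Choose unit vectors $e_i\in\mathbb R^d$, one for each index, at mutual angles of at least $60^\circ$. The standard packing bound allows $d=O(k^2\log k)$. Let $\mathbb R^N$ be the orthogonal sum of $\lceil k/h^4\rceil$ copies of $\mathbb R^d$, and let $e_{ij}$ be $e_i$ in the $j$th copy. Since $h\ge c_1k^{-2/3}$, we have $n=3k+N\le k^6$ for large $k$.

The candidate comparators are $u_{ij}=(o_i,e_{ij})$. For a given pair $(i,j)$, put
$$\zeta(w)=\langle x,e_{ij}\rangle,\qquad\pi(w)=\frac{y-\zeta o_i}{1-\zeta}.$$
Where it is defined, $\pi$ is constant along lines through $u_{ij}$.

Let $\chi\ge0$ be smooth and supported in $[5,6]$, with integral 1. Let $\chi_0$ be a smooth cut-off equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
$$\psi_{ij}(w)=\frac{\delta\varepsilon}\tau\,\chi\Big(\frac\zeta\tau\Big)\,\chi_0\Big(\frac{|x-\zeta e_{ij}|}\tau\Big)\,P_i(\pi(w)),\qquad\psi=\sum_{i,j}\psi_{ij}.$$
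On the support of $\psi_{ij}$ we have $|y|\le2$ and $5\tau\le|x|\le7\tau$, and $x$ makes an angle of less than $30^\circ$ with $e_{ij}$. The supports are therefore disjoint.

The first two derivatives of $\pi$ are bounded on each support. Using $h\le\varepsilon\le\tau$, we find
$$|\psi|\le C\delta\varepsilon,\qquad|\nabla\psi|\le\kappa,\qquad|D^2\psi|\le\kappa/h,\qquad\text{where }\kappa=C\delta\varepsilon/\tau=C\delta h^{s-1}.$$
By (7), $g=e^{2\psi}\bar g\in\mathcal G_s$ for small $\delta$. Each $u_{ij}$ is a comparator, because $|u_{ij}|\le\sqrt2$. Nothing so far depends on the algorithm.

*Step 2: the answers.* Divide the trials into at most $M$ phases of at most $K$ trials. The oracle maintains a centre $o\in\mathbb R^{3k}$, initially 0, a subspace $Y$ containing $o$, and a linear isometry $J:Y\to\ell^2$.

Given the query $w_t=(y_t,x_t)$, it adjoins $y_t$ to $Y$, extends $J$, and puts $z_t=(y_t-o,x_t)$. It announces the value 0 and the Euclidean gradient $\lambda p_t$, where the unit vector $p_t$ is chosen as follows.

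- If $|z_t|\ge\varepsilon$, the trial is *far*, and $p_t=z_t/|z_t|$.
- Otherwise the trial is *near*. The oracle extends $Y$ and $J$ by at most one dimension so that $\Phi(J(y_t-o)/R)$ lies in the range of $J$. It takes $p_t\in Y$ to be the preimage, with zero $x$-component.

In a near trial the properties of $\Phi$ give

$$-R\le\langle p_t,z_t\rangle\le\varepsilon. \tag{10}$$

At the end of a phase the oracle moves $o$ by $8\varepsilon$ in a direction orthogonal to $Y$, adjoins that direction to $Y$, and extends $J$. In total at most $3k$ dimensions are used. After the last trial, extend $J$ to all of $\mathbb R^{3k}$.

Distinct centres are at least $8\varepsilon$ apart, and all centres lie in the unit ball. Let $o_\star$ be the last one. If $o$ is the centre at trial $t$, then by construction

$$\langle p_t,(o_\star-o,0)\rangle=0. \tag{11}$$

*Step 3: a potential for the near answers.* We construct $P\in\mathcal P$ such that

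$$|\nabla P(y_t)-p_t|\le\tfrac14\quad\text{in every near trial}. \tag{12}$$

Let $\operatorname{pr}$ be the projection onto the ball of radius $h$ about 0, and put $T_a(y)=y-\operatorname{pr}(y-a)$. This map is 1-Lipschitz, moves points by at most $h$, and is constant on the ball $B(a,h)$.

Fix a phase, with centre $o$. Start with $\Pi$ equal to the identity. For each near query $y_t$ of the phase in turn, replace $\Pi$ by $T_{\Pi(y_t)}\circ\Pi$. The final map $\Pi$ is 1-Lipschitz, is constant on each $B(y_t,h)$, and moves points by at most $Kh\le R/(4\Lambda)$. Define
$$P_o(y)=\min\big\{1,(3-|y-o|/\varepsilon)_+\big\}\ \Big\langle\Phi\big(J(\Pi y-o)/R\big),\ J(y-\Pi y)\Big\rangle .$$
Then $|P_o|\le\varepsilon$, and the Lipschitz constant of $P_o$ is at most $Kh/\varepsilon+\Lambda Kh/R+2\le3$. On $B(y_t,h)$ the function $P_o$ is affine, with gradient $J^*\Phi(J(\Pi y_t-o)/R)$. This gradient is within $\Lambda Kh/R\le\frac14$ of $p_t$.

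The functions of different phases are supported in disjoint balls of radius $3\varepsilon$. Their sum $P_0$ therefore has the same bounds and the same affine pieces.

Apply (8) with $\mu=h/20$, and then mollify with radius $h/4$. These operations preserve the bounds $\varepsilon$ and 3. The extrema in (8) are attained within distance $h/4$ of $y$, and (8) changes an affine function only by a constant, which is zero for the zero function. The result $P$ thus has the same gradient as $P_0$ at each near query, and its support grows by at most $h$. Hence $P\in\mathcal P$ and (12) holds.

*Step 4: the comparator.* Form the tuple (9) from $o_\star$, $P$ and the near queries, using 0 in place of $y_t$ in the far trials. Let $i$ index a tuple that approximates it.

Let $\tilde x_t$ be $x_t$ in a near trial and the $x$-component of $p_t$ in a far trial. Then $|\tilde x_t|\le1$, so $\sum_j\sum_t\langle\tilde x_t,e_{ij}\rangle^2\le k$. Some $j$ therefore satisfies $|\langle\tilde x_t,e_{ij}\rangle|\le h^2$ for all $t$.

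Put $u=u_{ij}$ and $e=(0,e_{ij})$, and let $\zeta$ and $\pi$ refer to this pair. By (11),

$$\langle p_t,u-w_t\rangle=-\langle p_t,z_t\rangle+O(h^2). \tag{13}$$

*Step 5: losses for the near trials.* Apply Lemma 5 with $a=w_t$ and $p=p_t$. Here $|v|\le2$ and $\langle e,v\rangle=1+O(h^2)$. The support condition holds with $8\tau$ in place of $\tau$ and with $W=6$. Thus $\theta=O(\delta)$ and $\kappa\tau=O(\delta\varepsilon)$.

Along the segment from $w_t$ to $u$ we have $|x-\zeta e_{ij}|\le\varepsilon\le\tau$ and $\zeta\ge-h^2$. Hence the factor $\chi_0$ equals 1. Points of the segment with $|x|\ge5\tau$ lie within $30^\circ$ of $e_{ij}$, so the segment meets no other lens.

On the segment, $\pi=\pi(w_t)=y_t+O(h^2)$. The choice of $i$ and the bound on $D^2P_i$ give $\nabla P_i(\pi)=\nabla P(y_t)+O(h)$. Since $p_t$ has no $x$-component, (12) yields
$$\langle p_t,\nabla\psi\rangle\ge\frac{\delta\varepsilon}\tau\,\chi\Big(\frac\zeta\tau\Big)\Big(\frac34-O(h)\Big).$$
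Recall that $m=|v|^2\langle p_t,\nabla\psi\rangle-2\langle\nabla\psi,v\rangle\langle p_t,v\rangle$. By (10) and (13), the second term is $O(\kappa\varepsilon)$, and it vanishes for $\xi>8\tau$. For large $k$ it follows that
$$\int_0^1(1-\xi)\,m(\xi)\,d\xi\ge\delta\varepsilon/2 .$$
The function $f_t$ supplied by Lemma 5 therefore satisfies
$$f_t(u)\le R+O(h^2)-\delta\varepsilon/2+C\delta^2\varepsilon\le-\delta\varepsilon/4 .$$

*Step 6: losses for the far trials.* Let $Q$ be smooth, with $Q'(0)=0$ and $0\le Q''\le1$, such that $Q''=1$ on $[-7\tau,7\tau]$ and $Q''=0$ outside $[-8\tau,8\tau]$. Put
$$\Xi(w)=\sqrt{\tau^2+|w-u|^2}+Q(\zeta(w)).$$
This function is convex in the Euclidean sense, and $|\nabla\Xi|\le2$.

On the support of $\psi$ we have $|u-w|\le5$ and $\langle u-w,e\rangle\ge\frac12$. There the Hessian of the first term controls the component of a vector orthogonal to $u-w$, and that of the second controls its component along $e$. Hence $D^2\Xi\ge c\bar g$ on this support, with $c$ absolute.

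For a large absolute constant $B$, define
$$f_t(w)=\langle p_t,w-w_t\rangle+B\kappa\big(\Xi(w)-\Xi(w_t)-\langle\nabla\Xi(w_t),w-w_t\rangle\big).$$
For small $\delta$ we have $|\nabla f_t|\le2$. By (6), $f_t$ is geodesically convex once $cB\ge2$. Also $f_t(w_t)=0$ and $\nabla f_t(w_t)=p_t$.

At $w=u$, the first term of $\Xi$ contributes at most $\tau$ to the bracket. The second contributes $\int_{\zeta(w_t)}^1(1-r)Q''(r)\,dr\le C\tau$. By (13),
$$f_t(u)\le-\varepsilon+O(h^2)+C\delta\varepsilon\le-\varepsilon/2 .$$

To finish, put $\mathcal L_t=\lambda f_t$. These losses are admissible and have the announced values and gradients at the queries. Being deterministic, the algorithm makes the same queries when it is run on them. In every trial $\mathcal L_t(w_t)-\mathcal L_t(u)\ge\lambda\delta\varepsilon/4$, which is a constant multiple of $k^{-s/(2+s)}$. ■

**Remark 9** *The metric of Theorem 8 is within a factor $1+O(\varepsilon)$ of $\bar g$. Its sectional curvatures are $O(\tau^{-2})$ in absolute value, and the relative loss is at least of order $k\varepsilon\asymp\sqrt{k/\tau}$. The curvature factor in the known on-line bounds is therefore unavoidable for deterministic first-order algorithms even when all distances are almost Euclidean.*

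**Remark 10** *The metric constructed for $s=1$ satisfies $|g_w-g_{w'}|\le\min(1,|w-w'|)$. It belongs to $\mathcal G_s$ for every $s<1$, which gives the lower bound $k^{2/3}$ in that range.*

## 7. Conclusion

The mistake bounds of the geometric algorithms survive without a curvature hypothesis, at a price set by the Hölder exponent of the metric. For $1\le s\le2$, the explicit update with restarts has worst-case relative loss of order $k^{2/(2+s)}$, and no deterministic first-order algorithm does better uniformly in the dimension. For $s<1$, the explicit update has no sublinear guarantee with a learning rate chosen independently of the metric, while the implicit and natural gradient updates keep the order $k^{2/(2+s)}$.

Two questions remain open. For $s<1$ we have not determined the best first-order exponent, which lies between $2/3$ and $2/(2+s)$. Also, Theorem 8 chooses the losses after simulating the algorithm, so it does not cover randomised algorithms.

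## References

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10:251–276, 1998.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

Y. Benyamini and Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proceedings of the American Mathematical Society*, 88:439–445, 1983.

P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. In *Conference on Learning Theory*, 2023.

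U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. arXiv:2205.15235, 2022.

M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. In *Conference on Learning Theory*, 2023.

K. A. Krakowski, R. E. Mahony, R. C. Williamson, and M. K. Warmuth. A geometric view of non-linear on-line stochastic gradient descent. Manuscript, n.d.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

A. Lytchak and A. Yaman. On Hölder continuous Riemannian and Finsler metrics. *Transactions of the American Mathematical Society*, 358:2917–2926, 2006.

R. E. Mahony and R. C. Williamson. Prior knowledge and preferential structures in gradient descent learning algorithms. *Journal of Machine Learning Research*, 1:311–355, 2001.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

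C. Roux, D. Martínez-Rubio, and S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. In *International Conference on Machine Learning*, 2025.

X. Wang, Z. Tu, Y. Hong, Y. Wu, and G. Shi. Online optimization over Riemannian manifolds. *Journal of Machine Learning Research*, 24, 2023.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184, 2026.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *Conference on Learning Theory*, 2016.
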